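# Thresholding Parametric Total Variation Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strandmark, Kahl and Overgaard, extending a theorem of Chambolle, showed that a function solves a convex problem of total variation type exactly when its thresholds solve an associated family of binary problems. We give a short proof, for integrable data terms and for convex, one-homogeneous, lower semicontinuous smoothness terms that obey the co-area formula. The harder implication comes from comparing the minimizer with one explicit function, in which a thin layer has been replaced by a binary competitor. The proof uses

(i) no comparison lemma,

(ii) no existence or uniqueness theorem, and

(iii) no subgradient or dual problem.

Lower semicontinuity holds for the total variation but is not listed in the original statement. We show that without it the equivalence holds for almost every threshold, and that an individual threshold can fail.

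## 1. Introduction

Binary segmentation problems often come in one-parameter families. In the model of Chan and Vese [7], an image $I$ is approximated by two gray levels $\mu_0$ and $\mu_1$. Once $\delta=\mu_1-\mu_0$ is fixed, the part of the energy that depends on the segmentation $\theta:\Omega\to\{0,1\}$ is

$$\lambda J(\theta)+\int_\Omega \theta(x)\,\big(s-2\delta I(x)\big)\,dx, \tag{1}$$

where $J$ is the total variation and $s=\mu_1^2-\mu_0^2$. Strandmark, Kahl and Overgaard [11] minimize (1) for all $s$ at once by thresholding the solution of one Rudin–Osher–Fatemi problem [10]. Their method rests on a theorem [11, Theorem 2.2] that allows general smoothness and data terms.

The purpose of this paper is to simplify the proof of that theorem. Given a solution $w$ of the convex problem, a level $s$ and a binary function $\theta$, we compare $w$ with

$$v=w+\varepsilon(\theta-h_\varepsilon),\qquad h_\varepsilon=\min\Big\{1,\max\Big\{0,\frac{w-s}{\varepsilon}\Big\}\Big\}. \tag{2}$$

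In words, the layer of $w$ between the heights $s$ and $s+\varepsilon$ is removed and $\varepsilon\theta$ is added instead. This cannot lower the energy. Letting $\varepsilon\to0$ shows that $w$ thresholded at $s$ is at least as good as $\theta$.

**Related work.** The earlier proofs known to us follow two routes. The first starts from the binary problems. One takes a minimizer for each parameter, proves by submodularity that these minimizers are nested, and assembles them into a function. This function is shown to solve the convex problem, and uniqueness identifies it with $w$. This is the approach of Chambolle [4] and of [11]; see also Chambolle and Darbon [5] and Bach [2, Section 8.2].

The second route starts from the Euler–Lagrange inclusion and shows that a subgradient of $J$ at $w$ is also a subgradient at the thresholds of $w$. A concise version for the total variation is given by Chambolle, Duval, Peyré and Poon [6, Proposition 3]. Górny [8] argues similarly for functions of least gradient. This is the shortest earlier route we know, and we compare with it in Section 2.1.

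The closest ancestor of our argument is the proof by Bombieri, De Giorgi and Giusti [3, Theorem 1] that the level sets of a function of least gradient are area minimizing. The truncation $h_\varepsilon$ and the idea of splitting the total variation by the co-area formula come from that proof, which has no data term. Our sign argument for the data term is a version of the familiar fact that a variational mean curvature may be raised inside a set and lowered outside it [9, Section 3]. Direct perturbations have also been used on finite grids, for example by Zhang [12, Lemma A.2]. The easier implication is the usual integration over levels, as in [4, 11]. What we add is the observation that the single competitor (2) controls both terms of the energy, and so gives the whole harder implication.

## 2. Binary Problems and Thresholds

Let $\Omega$ be a measurable subset of $\mathbf R^2$, or a finite pixel grid with counting measure. Functions that agree almost everywhere are identified. All functions on $\Omega$ over which we minimize belong to a fixed vector space $V$ of measurable functions that contains the bounded ones, such as $L^p(\Omega)$ for bounded $\Omega$. We write $v^{(t)}$ for the indicator function of $\{v>t\}$.

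The smoothness term is a map $J:V\to[0,\infty]$ with $J(0)=0$ and the following properties:

1. $J$ is convex.
2. $J(tv)=tJ(v)$ for $t>0$.
3. $J(v)=\int_{-\infty}^{\infty}J(v^{(t)})\,dt$.
4. $J(v)\le\liminf_n J(v_n)$ whenever $v_n\to v$ almost everywhere and the $v_n$ are uniformly bounded.

Conditions 1–3 are those of [11]. Condition 4 holds for the total variation on an open set [1, Remark 3.5] and for every finite convex $J$ on a grid. It is not listed in [11], whose proof refers instead to continuity arguments from [4]. Section 3 shows that it cannot simply be omitted.

By conditions 1 and 2, $J$ is subadditive. Condition 3 with $v=0$ gives $J(1)=0$.

The data term is given by functions $f,F:\Omega\times\mathbf R\to\mathbf R$ with $\partial F/\partial s=f$. We assume that $f(x,\cdot)$ is continuous and nondecreasing, and that $f(x,z(x))=0$ for some bounded measurable $z$. Strict monotonicity, which is assumed in [11], will not be needed. We also take $f(\cdot,s)$ and $F(\cdot,s)$ to be integrable for each $s$, which says that constant functions have finite energy in the problems below.

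For $\lambda>0$, the binary problems are

$$\underset{\theta\ \text{binary}}{\text{minimize}}\quad E_s(\theta)=\lambda J(\theta)+\int_\Omega\theta(x)f(x,s)\,dx, \tag{$P_s$}$$

and the convex problem is

$$\underset{v\in V}{\text{minimize}}\quad E(v)=\lambda J(v)+\int_\Omega F(x,v(x))\,dx. \tag{$Q$}$$

The energy $E$ is well defined. Indeed, if $|u|\le M$, then

$$|F(x,u)-F(x,0)|\le M\big(|f(x,-M)|+|f(x,M)|\big),$$

so $F(\cdot,u)$ is integrable. In particular, $F(\cdot,z)$ is an integrable lower bound for every $F(\cdot,v)$.

**Theorem 2.1.** *Under the assumptions above, $w$ is a solution of $(Q)$ if and only if, for every $s\in\mathbf R$, the threshold $w^{(s)}$ is a solution of $(P_s)$.*

*Proof.* Suppose that $w$ solves $(Q)$. Both terms of $E(w)$ are finite, since $E(w)\le E(0)<\infty$. Fix $s$, a binary $\theta$ and $0<\varepsilon\le1$. With $h_\varepsilon$ and $v$ as in (2), write

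$$w=r+\varepsilon h_\varepsilon,\qquad v=r+\varepsilon\theta,\qquad\text{where}\quad r=\begin{cases}w,& w\le s,\\ s,& s\le w\le s+\varepsilon,\\ w-\varepsilon,& w\ge s+\varepsilon.\end{cases}$$

*The smoothness term.* The threshold $h_\varepsilon^{(t)}$ equals $w^{(s+\varepsilon t)}$ for $0\le t<1$ and is constant otherwise. The threshold $r^{(t)}$ equals $w^{(t)}$ for $t<s$ and $w^{(t+\varepsilon)}$ for $t\ge s$. Condition 3 therefore gives

$$\varepsilon J(h_\varepsilon)=\int_s^{s+\varepsilon}J(w^{(t)})\,dt=J(w)-J(r). \tag{3}$$

Since $J(v)\le J(r)+\varepsilon J(\theta)$, it follows that

$$J(v)-J(w)\le\varepsilon\big(J(\theta)-J(h_\varepsilon)\big). \tag{4}$$

*The data term.* At every point,

$$F(x,v)-F(x,w)\le\varepsilon(\theta-h_\varepsilon)f(x,r+\varepsilon\theta)\le\varepsilon(\theta-h_\varepsilon)f(x,s+\varepsilon\theta). \tag{5}$$

The first step is the tangent inequality at $v$ for the convex function $F(x,\cdot)$. The second holds because $f(x,\cdot)$ is nondecreasing, with $h_\varepsilon=1\ge\theta$ where $r>s$ and $h_\varepsilon=0\le\theta$ where $r<s$.

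*The limit.* Insert (4) and (5) into $0\le E(v)-E(w)$ and divide by $\varepsilon$:

$$\lambda J(h_\varepsilon)\le\lambda J(\theta)+\int_\Omega(\theta-h_\varepsilon)f(x,s+\varepsilon\theta)\,dx. \tag{6}$$

As $\varepsilon\downarrow0$, we have $h_\varepsilon\to w^{(s)}$ everywhere, including on $\{w=s\}$, where both vanish. By condition 4,

$$J(w^{(s)})\le\liminf_{\varepsilon\downarrow0}J(h_\varepsilon). \tag{7}$$

The integrand in (6) tends to $(\theta-w^{(s)})f(x,s)$ and is dominated by $|f(x,s)|+|f(x,s+1)|$. Hence $E_s(w^{(s)})\le E_s(\theta)$, as required.

*The converse.* For any $u\in V$,

$$F(x,u)-F(x,z)=\int_{-\infty}^{\infty}\big(u^{(t)}-z^{(t)}\big)f(x,t)\,dt.$$

The integrand is nonnegative, since $f(x,t)\le0$ for $t<z(x)$ and $f(x,t)\ge0$ otherwise. Tonelli's theorem and condition 3 give

$$E(u)=\int_\Omega F(x,z)\,dx+\int_{-\infty}^{\infty}\Big[E_t(u^{(t)})-\int_\Omega z^{(t)}f(x,t)\,dx\Big]dt. \tag{8}$$

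If $w^{(t)}$ minimizes $E_t$ for every $t$, or just for almost every $t$, then $u=w$ minimizes the right-hand side. □

**Remark 2.2.** The proof in [11] starts from solutions of the problems $(P_s)$ and shows along the way that $(Q)$ has a unique, bounded solution. This is not part of the equivalence, but it is easily recovered. Let $\Omega$ have finite measure and let $a\le z\le b$. Truncating $u$ to $[a,b]$ leaves the nonnegative bracket in (8) unchanged for $a\le t<b$ and makes it zero for all other $t$. It is therefore enough to minimize over $\{a\le u\le b\}$, a bounded, closed, convex subset of $L^2(\Omega)$. On this set $E$ is convex, and it is lower semicontinuous by condition 4 and dominated convergence. Thus a minimizer exists. If $f(x,\cdot)$ is strictly increasing, the solution of $(Q)$ is unique by strict convexity. Solvability of every $(P_s)$ now follows from Theorem 2.1.

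**Remark 2.3.** Let $\Omega$ be bounded, and let $G$ and $H>0$ be measurable with $G$, $H$ and $G/H$ bounded. Then $f(x,s)=H(x)s-G(x)$ satisfies our assumptions, and $(Q)$ is the weighted Rudin–Osher–Fatemi problem used in [11]. The family (1) is the case $H=1$, $G=2\delta I$.

### 2.1. Comparison with Earlier Proofs

The proof in [11] needs minimizers of the binary problems, a comparison lemma, the construction of a function from nested sets, a separate argument on $\{w=s\}$, and uniqueness for $(Q)$. None of these appears in the proof of Theorem 2.1. Only the integration over levels is shared.

The subgradient route, carried out for general $f$, obtains the harder implication in the following steps:

1. Show that $p=-f(\cdot,w)/\lambda$ is integrable and that the data term can be differentiated at $w$, for instance by first proving that $w$ is bounded.
2. Take the first variation to obtain $p\in\partial J(w)$.
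3. Deduce from homogeneity that $\int pu\le J(u)$ for all bounded $u$, with equality at $u=w$.
4. Use the co-area formula and Fubini's theorem to obtain equality at almost every threshold of $w$.
5. Pass to a limit to reach every threshold.
6. Replace $f(x,w(x))$ by $f(x,s)$ using monotonicity.

Our relations (3), (7) and (5) are the counterparts of steps 4, 5 and 6. Steps 1–3 are replaced by the inequality $E(w)\le E(v)$ and convexity. No bound on $w$ is needed, because (6) evaluates $f$ only at the levels $s$ and $s+\varepsilon$. There is one limit instead of two, and it reaches the given level directly, without an exceptional set of thresholds.

## 3. Lower Semicontinuity

Condition 4 was used only to obtain (7). We now show that, under conditions 1–3 alone, inequality (7) is necessary as well as sufficient. The proof above therefore reaches every level at which the conclusion is true.

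**Proposition 3.1.** *Keep the assumptions of Section 2, except for condition 4.*

*(a) Let $w$ solve $(Q)$ and let $s\in\mathbf R$. Then $w^{(s)}$ solves $(P_s)$ if and only if (7) holds.*

*(b) A function $w\in V$ solves $(Q)$ if and only if $w^{(s)}$ solves $(P_s)$ for almost every $s$.*

*Proof.* (a) We have already shown that (7) is sufficient. Conversely, let $w^{(s)}$ solve $(P_s)$. Comparing it with $w^{(t)}$ for $s<t<s+\varepsilon$ gives

$$\lambda J(w^{(s)})\le\lambda J(w^{(t)})+\int_{\{s<w\le s+\varepsilon\}}|f(x,s)|\,dx.$$

By (3), averaging over $t$ replaces $J(w^{(t)})$ with $J(h_\varepsilon)$. The last integral tends to zero with $\varepsilon$, and (7) follows.

(b) If $w$ solves $(Q)$, then $t\mapsto J(w^{(t)})$ is integrable. By (3) and Lebesgue's differentiation theorem, $J(h_\varepsilon)\to J(w^{(s)})$ for almost every $s$, and (a) applies. The converse follows from (8). □

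### 3.1. An Exceptional Level

The word "almost" cannot be removed from Proposition 3.1(b). Take $\Omega=(-1,1)^2$ and $V=L^\infty(\Omega)$, and let $B_\rho$ be the disc of radius $\rho$ about the origin. Define

$$J(v)=\beta(v)-\alpha(v),\qquad \alpha(v)=\lim_{\rho\downarrow0}\operatorname*{ess\,inf}_{B_\rho}v,\qquad \beta(v)=\lim_{\rho\downarrow0}\operatorname*{ess\,sup}_{B_\rho}v.$$

This is a seminorm, so conditions 1 and 2 hold. Condition 3 holds because $J(v^{(t)})$ equals 1 for $\alpha(v)<t<\beta(v)$ and 0 for $t\notin[\alpha(v),\beta(v)]$.

Let $F(x,s)=\frac12(s-x_1)^2$, so that $f(x,s)=s-x_1$ is strictly increasing in $s$. The function $w(x)=x_1$ has $E(w)=0$ and therefore solves $(Q)$. However,

$$E_0(w^{(0)})=\lambda-1,\qquad E_0(w^{(t)})=t^2-1\quad(0<t<1).$$

Choosing $t$ with $t^2<\lambda$ shows that $w^{(0)}$ does not solve $(P_0)$. For abstract $J$, the statement in [11] must thus be read with a semicontinuity assumption. The total variation case is unaffected.

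## 4. Conclusion

The thresholding theorem of [11] follows from replacing one layer of the minimizer and letting the thickness of that layer tend to zero. For integrable data terms as in Section 2, this gives:

1. a short, self-contained proof of the equivalence at every level, when $J$ satisfies conditions 1–3 and is lower semicontinuous;
2. under conditions 1–3 alone, the equivalence at almost every level, with (7) as the exact criterion at each individual level.
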